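# Attainability in simplicial quadratic optimization beyond polyhedral cones: a classification for proper semialgebraic cones of dimension at least four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze and Yıldırım showed that a quadratic function bounded below on a nonempty slice $\{x\in K:a^\top x=1\}$, $a\in K^*$, of a polyhedral cone $K$ attains its infimum, and asked about nonpolyhedral cones. We prove attainability for every proper cone whose boundary lies in finitely many quadrics and which is locally conical at its corners. For proper semialgebraic cones of dimension $n\ge4$, these two conditions are also necessary. For $n=3$ the first one is not. In particular, attainability holds for cones over convex hulls of finitely many Euclidean balls. Among proper spectrahedral cones of dimension $n\ge4$, it holds exactly for the polyhedral and the second-order cones.

**Keywords:** attainability, copositive relaxation, Frank-Wolfe theorem, quadrics, semialgebraic cones

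**AMS Subject Classification:** 90C20, 90C26, 52A20

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be a closed convex cone with dual cone $K^*$. For $a\in K^*$, consider the simplicial conic quadratic problem

$$p^*=\inf\{f(x)=\tfrac12x^\top Fx+c^\top x:\ x\in S(a)\},\qquad S(a)=\{x\in K:a^\top x=1\}.\tag{SCQP}$$

Call $K$ *attaining* if every such problem with finite $p^*$ has an optimal solution.

Bomze and Yıldırım [3, Theorem 3.1] proved that, whenever $p^*$ is finite, the completely positive relaxation of (SCQP) and its copositive dual both have value $p^*$, and the dual value is attained. Their main result [3, Theorem 3.2] supplies primal attainability in the polyhedral case: polyhedral cones are attaining. From this they derive the Frank-Wolfe theorem [5]. They leave open what happens for nonpolyhedral cones [3, Section 6]. Further literature is discussed in Section 4.1.

### 1.1 Contribution and organization

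From now on $K$ is *proper*: closed, convex, pointed and solid. This loses nothing. One can restrict to the span of $K$ and split off the lineality space, because taking the product of a feasible set with a linear space does not affect attainability [10, Propositions 1 and 4].

Put $N(x)=K^*\cap x^\perp$ for $x\in K$. A *corner* is a point $u\in K\setminus\{0\}$ with $\dim N(u)\ge2$. A *quadric* is the zero set of a nonzero quadratic form, so linear hyperplanes are quadrics. We use two conditions.

**(Q)** The boundary $\partial K$ is contained in finitely many quadrics.

**(C)** $K$ is *locally conical at its corners*: for each corner $u$, we have $N(x)\subseteq N(u)$ for all $x\in K$ sufficiently close to $u$.

**Main Theorem.** *Every proper cone satisfying (Q) and (C) is attaining. If $n\ge4$, a proper semialgebraic cone in $\mathbb R^n$ is attaining if and only if it satisfies (Q) and (C).*

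Polyhedral cones satisfy both conditions, so this contains [3, Theorem 3.2]. There is no limit on the number of curved boundary pieces, and (C) is vacuous if $\partial K\setminus\{0\}$ is $C^1$.

Section 2 derives local obstructions to attainability. Section 3 proves sufficiency. Section 4 proves necessity and gives consequences and counterexamples. A classical fact on quadrics is proved in the appendix, Section 5.

### 1.2 Notation; background on boundaries of cones

We write $\mathcal{COP}(K)$ for the set of symmetric matrices $A$ with $x^\top Ax\ge0$ on $K$. The tangent cones of $K$ at $u$ and of $K^*$ at $b$ are

$$T(u)=\operatorname{cl}(K+\mathbb Ru)=N(u)^*,\qquad T^*(b)=\operatorname{cl}(K^*+\mathbb Rb).$$

A *Lorentz quadric* is a quadric given by a form of signature $(1,n-1)$. It contains no two-dimensional subspace, and each of its two nappes bounds a *second-order cone*.

A *patch* is a connected, relatively open subset of $\partial K\setminus\{0\}$ that is a $C^\infty$ hypersurface. Its *rank* at a point is the rank of the derivative of the unit normal, which is at most $n-2$. Near such a point, a compact base of $K$ is the epigraph of a smooth convex function, and the rank is that of its Hessian.

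Suppose that a patch lies in $\{x^\top Gx=0\}$ and that $Gx\ne0$ at one of its points $x$. The second fundamental form at $x$ is semidefinite, and it is a nonzero multiple of the restriction of $G$ to $(Gx)^\perp$. Hence

$$\text{the rank at }x\text{ is }\operatorname{rank}G-2,\text{ and }G\text{ or }-G\text{ has exactly one positive eigenvalue.}\tag{1}$$

We use the following standard facts of semialgebraic geometry [2]. If $K$ is semialgebraic, then so is $K^*$, and $\partial K$ contains finitely many real-analytic patches of constant rank whose union is dense in $\partial K$. An infinite semialgebraic set contains an injective semialgebraic arc. Semialgebraic families of nonempty sets have semialgebraic selections, and semialgebraic functions of one variable are piecewise $C^1$.

## 2 Irreducibility and contact of order six

Attainability is equivalent to the irreducibility property of [3, Corollary 2.2] and [6, Lemma 4.3], restricted to $a\in K^*$.

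**Lemma 2.1.** *$K$ is attaining if and only if the following holds. Whenever $A\in\mathcal{COP}(K)$, $a\in K^*$, and every $x\in K$ with $x^\top Ax=0$ satisfies $a^\top x=0$, there is $\varepsilon>0$ with $A-\varepsilon aa^\top\in\mathcal{COP}(K)$.*

*Proof.* We may assume $a\neq0$. The positive multiples of points of $S(a)$ are dense in $K$, so a form that is nonnegative on $S(a)$ is copositive. If $K$ is attaining, we can therefore take $\varepsilon=\min_{S(a)}x^\top Ax>0$.

Conversely, suppose that $p^*$ is finite and not attained. The form of
$$A=\tfrac12(F+ac^\top+ca^\top)-p^*aa^\top$$
equals $f-p^*$ on $S(a)$. Thus $A$ is copositive, its zeros in $K$ lie in $a^\perp$, and no $\varepsilon>0$ works. ∎

The next lemma extends an obstruction from a three-dimensional section to the whole cone.

**Lemma 2.2.** *Let $p$ lie in a patch, and let $W$ be a three-dimensional subspace that contains $p$ and meets $\operatorname{int}K$. Choose linear coordinates $(w,\xi,\eta)$ on $W$ such that $p=(1,0,0)$ and, near $p$, the set $K\cap W\cap\{w=1\}$ is given by $\eta\ge\phi(\xi)$, with $\phi(0)=\phi'(0)=0$. Suppose that $\phi''(0)>0$ and that some quadratic form $q$ on $W$ satisfies:*

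*(i) $q>0$ on $(K\cap W)\setminus\mathbb R_+p$;*

*(ii) $q(1,\xi,\phi(\xi))$ has a zero of order exactly six at $\xi=0$.*

*Then $K$ is not attaining.*

*Proof.* By (ii), $q(1,\xi,\eta)$ equals $\alpha\eta$ plus a quadratic form in $(\xi,\eta)$. If $\alpha=0$, the order in (ii) would be $2$, $3$, $4$ or infinite. Hence $\alpha>0$ by (i).

Add coordinates $\zeta\in\mathbb R^{n-3}$ with $W=\{\zeta=0\}$. Near $p$, the set $K\cap\{w=1\}$ is given by $\eta\ge\Phi(\xi,\zeta)$, where $\Phi$ is smooth and $\Phi(\xi,0)=\phi(\xi)$. Write
$$q(1,\xi,\Phi(\xi,\zeta))=q(1,\xi,\phi(\xi))+\zeta^\top h(\xi)+O(\|\zeta\|^2).$$
The functions $1,\xi,\phi(\xi)$ have linearly independent 2-jets at zero. So there is a linear map $\ell:W\to\mathbb R^{n-3}$ with $h(\xi)-\ell(1,\xi,\phi(\xi))=O(|\xi|^3)$. Define a quadratic form on $\mathbb R^n$ by
$$q_R=q(w,\xi,\eta)-\zeta^\top\ell(w,\xi,\eta)+R\|\zeta\|^2.$$
On the graph of $\Phi$ near $p$,
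$$q_R\ge c_1\xi^6-c_2|\xi|^3\|\zeta\|+(R-c_2)\|\zeta\|^2,$$
where $c_1,c_2>0$ and the neighbourhood do not depend on $R$. Moreover, $\partial q_R/\partial\eta$ is independent of $R$ and positive near $p$. Consequently there is an open conical neighbourhood $U$ of $p$ such that $q_R>0$ on $(K\cap U)\setminus\mathbb R_+p$ for all large $R$.

The compact sets $\{x\in K\setminus U:\|x\|=1,\ q_R(x)\le0\}$ decrease as $R$ grows, and by (i) their intersection is empty. Thus, for large $R$, the form $q_R$ is positive on $K\setminus\mathbb R_+p$.

Take $a\in N(p)\setminus\{0\}$. Along the curve $x=(1,\xi,\phi(\xi),0)$, the function $(a^\top x)^2$ has a zero of order four, whereas $q_R$ has one of order six. This violates the criterion of Lemma 2.1. ∎

We construct such sections in two situations.

**Proposition 2.1.** *If $K$ is attaining, every patch whose rank is everywhere at least two lies locally in a quadric.*

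*Proof.* Represent a compact base of $K$ locally as $\eta\ge\Phi(\xi)$, $\xi\in\mathbb R^{n-2}$. Fix any point of the graph. After translating and subtracting an affine function, it corresponds to $\xi=0$, and the Taylor expansion of $\Phi$ is $\Phi_2+\Phi_3+\cdots$.

Let $E$ be a plane on which $\Phi_2$ is positive definite. We claim that $\Phi_2$ divides $\Phi_3$ on $E$. Suppose not, and put $e_\theta=(\cos\theta,\sin\theta)$. In suitable linear coordinates on $E$,
$$\Phi_2(e_\theta)=1,\qquad \Phi_3(e_\theta)=-\kappa\cos3\theta+\kappa_1\cos\theta+\kappa_2\sin\theta,\qquad\kappa>0.$$
For small $\varepsilon>0$, cut the base with the affine plane $\{\xi\in E,\ \eta=\varepsilon^2\}$, which meets its interior. In the coordinate $X=\xi/\varepsilon$, this section is bounded by a positively curved closed curve $X=\rho(\theta,\varepsilon)e_\theta$. By the implicit function theorem, $\rho$ and $(1-\rho^2)/\varepsilon$ extend smoothly to $\varepsilon=0$, with values $1$ and $\Phi_3(e_\theta)$.

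Let $P$ range over the five-dimensional space of harmonic polynomials of degree at most two. Put
$$Q(X)=\frac{1-\|X\|^2}{4\kappa\varepsilon}+P(X),\qquad h(\theta;P,\varepsilon)=Q(\rho(\theta,\varepsilon)e_\theta).$$
The function $h$ is smooth up to $\varepsilon=0$. The third harmonic of $(1-\cos\theta)^3$ is $-\frac14\cos3\theta$, so there is $P_0$ with $h(\theta;P_0,0)=(1-\cos\theta)^3$.

Consider the equations $\partial_\theta^jh=0$, $j=0,\dots,5$, in the unknowns $(P,\theta)$. At $(P_0,0)$ and $\varepsilon=0$, their Jacobian is block triangular and nonsingular. Indeed, a nonzero trigonometric polynomial of degree at most two has no zero of order five or more, and $\partial_\theta^6h(0;P_0,0)>0$. Hence there are solutions $(P_\varepsilon,\theta_\varepsilon)\to(P_0,0)$.

For small $\varepsilon$, the function $h(\cdot\,;P_\varepsilon,\varepsilon)$ has a zero of order exactly six at $\theta_\varepsilon$. It is positive elsewhere on the circle, by Taylor's formula near $0$ and uniform convergence away from $0$. Since $Q$ is strictly concave for small $\varepsilon$, it is also positive inside the curve. The homogenization of $Q$ now satisfies the hypotheses of Lemma 2.2. This contradiction proves the claim.

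It follows that $B=\Phi_3/\Phi_2$ satisfies $B(\xi+\xi')=B(\xi)+B(\xi')$ on a nonempty open set of pairs. Differentiating in $\xi$ and then in $\xi'$ shows that the homogeneous rational function $B$ is linear. Thus the quadratic Taylor term of $\Phi$ divides the cubic one at every point, and Lemma 5.1 applies. ∎

On an analytic patch of constant rank one, the unit normal is locally of the form $\gamma(\theta(x))$. Here $\theta$ is an analytic submersion onto an interval and $\gamma$ is a regular analytic curve in $K^*$. We call $\gamma$ a *normal curve*.

**Proposition 2.2.** *If $K$ is attaining, every normal curve spans a subspace of dimension at most three.*

*Proof.* Otherwise, by analyticity, $\gamma,\gamma',\gamma'',\gamma'''$ are linearly independent at some parameter, say $0$. Choose $p$ in the patch with $\theta(p)=0$, and write $f_x(t)=\gamma(t)^\top x$.

For $x$ in the patch, $f_x$ is nonnegative and vanishes at $\theta(x)$, so $\gamma'(\theta(x))^\top x=0$. Differentiating this identity at $p$ in the tangent direction $\gamma'(0)$ shows that $f_p''(0)\ne0$. After scaling $p$, we have $f_p(t)=t^2+O(t^3)$. Choose $x_0,x_1,x_3$ with $f_{x_j}(t)=t^j+O(t^4)$.

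For $\varepsilon>0$ and $s\in\mathbb R$, let $W$ be the subspace with basis
$$b_1=\varepsilon^{-2}p,\qquad b_2=\varepsilon^{-1}x_1-\varepsilon^{-3}x_3,\qquad b_3=x_0+s\varepsilon^{-1}x_1.$$
It meets $\operatorname{int}K$, because $\gamma(0)^\top b_3=1$. The functions $B_j(\tau)=f_{b_j}(\varepsilon\tau)$ extend analytically to $\varepsilon=0$, where
$$B_1=\tau^2,\qquad B_2=\tau-\tau^3,\qquad B_3=1+s\tau.$$
The expression
$$B_2^2+\beta B_1B_2+\delta B_1^2-\alpha B_1B_3\tag{2}$$
is always $O(\tau^2)$. At $\varepsilon=0$ and $(\alpha,\beta,\delta,s)=(1,0,2,0)$ it equals $\tau^6$. Its derivatives there with respect to $\alpha,\beta,\delta,s$ are $-\tau^2,\ \tau^3-\tau^5,\ \tau^4,\ -\tau^3$, which form a basis of $\operatorname{span}\{\tau^2,\dots,\tau^5\}$. By the implicit function theorem, for small $\varepsilon$ we can choose nearby parameters for which (2) is $\tau^6$ times a function that is positive on $[-1,1]$. Fix such a choice with $\varepsilon>0$ small.

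Consider the plane curve and the filled ellipse
$$\Gamma=\{(B_2/B_3,\,B_1/B_3)(\tau):|\tau|\le0.9\},\qquad \mathcal E=\{(X,Y):X^2+\beta XY+\delta Y^2\le\alpha Y\}.$$
They meet only at the origin. On $\mathcal E\setminus\{0\}$ we have $0<Y<0.6$, while $Y>0.6$ at both ends of $\Gamma$. On $\Gamma$, the function $2X+\beta Y$ has the sign of $\tau$, and it vanishes at the midpoints of the horizontal chords of $\mathcal E$. Therefore every point of $\mathcal E\setminus\{0\}$ lies strictly between two points of $\Gamma$ of the same height.

Associate with $wb_1+\xi b_2+\eta b_3$ the affine function $\lambda(X,Y)=\xi X+wY+\eta$, and put
$$q=\big(\min_{\mathcal E}\lambda\big)\big(\max_{\mathcal E}\lambda\big).$$
This is a quadratic form on $W$: if $\mathcal E=\{z_0+Lz:\|z\|\le1\}$, then $q=\lambda(z_0)^2-\|L^\top\nabla\lambda\|^2$.

For a nonzero point of $K\cap W$, the function $\lambda$ is nonnegative on $\Gamma$, hence on $\mathcal E$. If it vanished at a point of $\mathcal E\setminus\{0\}$, it would vanish on the horizontal line through that point and so change sign on $\Gamma$. If it vanishes at the origin, then $\xi=\eta=0$. Thus $q$ satisfies condition (i) of Lemma 2.2.

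Near $b_1$, the boundary of $K\cap W\cap\{w=1\}$ is the graph of $\phi(\xi)=-\min_\Gamma(\xi X+Y)$, and $\phi''(0)>0$ because $\Gamma$ has nonzero curvature at the origin. On this graph,
$$\min_{\mathcal E}\lambda=\min_{\mathcal E}(\xi X+Y)-\min_\Gamma(\xi X+Y).$$
At both minimizers, $|X|$ is comparable to $|\xi|$. Near the origin, the vertical distance between $\partial\mathcal E$ and $\Gamma$ is comparable to $X^6$. Evaluating at each of the two minimizers shows that the displayed difference is comparable to $\xi^6$. So (ii) holds as well, and Lemma 2.2 gives a contradiction. ∎

## 3 Attainability in simplicial quadratic problems

### 3.1 Piecewise quadric boundaries

Assume (Q). After factoring over $\mathbb R$, the boundary lies in the zero sets of finitely many pairwise nonproportional irreducible forms $g_i$ of degree one or two. In the quadratic case we write $g_i(x)=x^\top G_ix$. Let $M_i$ be the set of nonzero boundary points at which $\nabla g_i\ne0$ and near which $\partial K$ coincides with $\{g_i=0\}$. We discard the indices with $M_i=\emptyset$.

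**Lemma 3.1.** *(a) $\partial K=\bigcup_i\overline{M_i}$. For $x\in\overline{M_i}$, one of $\pm\nabla g_i(x)$ belongs to $N(x)$.*

*(b) If $g_i$ is quadratic, no nonempty open subset of $M_i$ lies in a hyperplane.*

*(c) If $0\neq x\in\overline{M_i}\setminus M_i$, then $\nabla g_i(x)=0$ or $x\in\overline{M_j}$ for some $j\ne i$.*

*Proof.* We leave aside the trivial case $n=1$. The singular sets and the pairwise intersections of the zero sets have dimension at most $n-2$. They are therefore nowhere dense in the topological hypersurface $\partial K$. Wherever $\partial K$ is locally contained in a smooth hypersurface, the two coincide locally, by invariance of domain. This proves (c) and the first part of (a). The second part follows by continuity. Irreducibility gives (b). ∎

### 3.2 Primal attainability under (Q) and (C)

The proof starts, as is customary (compare [1]), from the limiting direction of a regularized minimizing sequence. The curved pieces are handled in Steps 2 and 3.

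**Theorem 3.1.** *Let $K$ be a proper cone satisfying (Q) and (C), and let $a\in K^*$. If $p^*$ is finite, then (SCQP), its completely positive relaxation and the copositive dual all attain the value $p^*$.*

*Proof.* An optimal $x$ for (SCQP) gives the feasible matrix $xx^\top$ of value $p^*$. By [3, Theorem 3.1], it therefore suffices to treat (SCQP). Suppose that its value is not attained. As in Lemma 2.1, we obtain a copositive form $q(x)=x^\top Ax$ that is positive on $S=S(a)$ and has infimum zero there.

*Step 1: regularization.* This step uses neither (Q) nor (C). Fix $e\in\operatorname{int}K^*$, and let $x_k$ minimize the coercive function $q(x)+e^\top x/k$ on $S$. The minimal values tend to zero. Hence $q(x_k)\to0$ and $\|x_k\|\to\infty$. Along a subsequence, $x_k/\|x_k\|\to u\in K$, with $a^\top u=0$ and $q(u)=0$. Since $u$ minimizes $q$ on $K$, we have $Au\in N(u)$.

The slice $S$ meets $\operatorname{int}K$, so first-order optimality gives $\sigma_k\in\mathbb R$ with $y_k:=2Ax_k+e/k-\sigma_ka\in N(x_k)$. Then
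$$y_k^\top u=2x_k^\top Au+e^\top u/k>0.\tag{3}$$
In particular, $x_k\in\partial K$.

*Step 2: the active quadrics agree on an affine space.* By (3) and (C), the point $u$ is not a corner. Thus $N(u)=\mathbb R_+a$, and $Au=\lambda a$ for some $\lambda$. Pass to a subsequence on which $I=\{i:x_k\in\overline{M_i}\}$ is constant. The sets $M_i$ are invariant under positive scaling, so $u\in\overline{M_i}$ for $i\in I$.

Let $i\in I$. If $g_i$ were linear, its zero set would be $a^\perp$, which does not contain $x_k$. So $g_i$ is quadratic. If $G_iu=0$, every normal at a point of $M_i$ would belong to $N(u)$. This would give $M_i\subseteq a^\perp$, which is again impossible. We can therefore rescale $g_i$ so that $G_iu=a$.

Now $u^\top G_ix_k=1$, so $G_ix_k\ne0$. If $x_k$ were a corner, (C) would give $x_k^\top G_ix=0$ for all $x\in M_i$ near $x_k$, contrary to Lemma 3.1(b). Hence the vectors $G_ix_k$, $i\in I$, are parallel. As they have the same inner product with $u$, they are equal. The affine space
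$$H=\{x:a^\top x=1,\ G_ix=G_jx\text{ for all }i,j\in I\}$$
thus contains every $x_k$ and is invariant under translation along $u$. On $H$ the forms $g_i$, $i\in I$, have a common restriction $g$, and
$$g(x+tu)=g(x)+2t,\qquad q(x+tu)=q(x)+2\lambda t.$$
Define $\pi:H\to H$ by $\pi(x)=x-\frac12g(x)u$. Then $g\circ\pi=0$ and $\pi(x_k)=x_k$. Both
$$\varphi=q\circ\pi=q-\lambda g\qquad\text{and}\qquad\psi=e^\top\pi$$
are polynomials of degree at most two on $H$.

*Step 3: local minimality becomes global.* Fix $k$. For $t>0$, we have $x_k-tu\notin K$ by (3). Also $x_k+tu\in\operatorname{int}K$, because $N(x_k)\cap N(u)=\{0\}$. Take $t$ small and then $x\in H$ close to $x_k$. The segment $\pi(x)+[-t,t]u$ meets $\partial K$, and it does so in some $\overline{M_i}$ with $i\in I$. Since $g(\pi(x)+su)=2s$, the meeting point is $\pi(x)$. Thus $\pi(x)\in S$.

Consequently $x_k$ is a local minimizer of $\varphi+\psi/k$ on $H$. A local minimizer of a quadratic function on an affine space is global, so
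$$\varphi(x)+\psi(x)/k\ge q(x_k)+e^\top x_k/k>0\qquad(x\in H).\tag{4}$$
Letting $k\to\infty$ gives $\varphi\ge0$ on $H$. Since $\varphi(x_k)\to0$, the quadratic function $\varphi$ has a zero $\bar x\in H$. Then (4) yields $e^\top x_k\le\psi(\bar x)$ for all $k$, contradicting $\|x_k\|\to\infty$. ∎

A proper polyhedral cone is the cone over the convex hull of finitely many points. The points may now be replaced by balls.

**Corollary 3.1.** *Let $C\subset\mathbb R^{n-1}$ be the convex hull of finitely many closed Euclidean balls, with centres $c_i$ and radii $r_i\ge0$. Then the cone generated by $\{1\}\times C$ is attaining.*

*Proof.* We may assume that $C$ has interior points, since otherwise it is a polytope. Write $x\in\partial C$ as a convex combination $\sum\lambda_ix_i$, with $x_i$ in the $i$th ball, and put $J=\{i:\lambda_i>0\}$. If $\nu$ is an outer unit normal at $x$, then each $x_i$, $i\in J$, equals $c_i+r_i\nu$ and lies in the corresponding supporting hyperplane.

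Fix $j\in J$, and let $\Pi$ be the orthogonal projection onto $\{c_i-c_j:i\in J\}^\perp$. The equations $\nu^\top(c_i-c_j)=r_j-r_i$ show that $\nu_0=\nu-\Pi\nu$ and $\rho=\|\Pi\nu\|$ depend only on $J$. We have $\Pi(x-c_j)=(\sum\lambda_ir_i)\Pi\nu$ and $\nu^\top(x-c_j)=r_j$. Therefore
$$\rho^2\|\Pi(x-c_j)\|^2=\big(r_j-\nu_0^\top(x-c_j)\big)^2.$$
This is one of finitely many nontrivial quadratic equations, which proves (Q).

If (C) fails, there are boundary points $x^k\to u$, with $u$ a corner, and supporting hyperplanes at $x^k$ that miss $u$. Along a subsequence, the representations of $x^k$ converge to a representation $u=\sum\lambda_ix_i$. If $\lambda_i>0$, then $r_i=0$, since otherwise the unit normal at $u$ would be unique. Each such point $x_i=c_i$ lies in the $k$th hyperplane for large $k$. Hence so does $u$, a contradiction. ∎

## 4 The converse theorem

### 4.1 Earlier extensions and converses

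Kummer [8] extended the Frank-Wolfe theorem to sums of a compact set and a polyhedral cone. Luo and Zhang [11] allowed one convex quadratic constraint in addition to linear ones, which already shows that second-order cones are attaining. They also showed that two such constraints are too many in general. Lee, Li and Pham [9] recently allowed one convex polynomial constraint of any degree, settling a conjecture of Belousov and Klatte.

In the converse direction, Martínez-Legaz, Noll and Sosa [10] proved that polyhedrality of the cone is necessary in Kummer's theorem. Del Pia and Sommerfeld [4] determined when integer variables preserve attainability for sets with rational affine hull defined by rational convex quadratic inequalities.

These results concern individual feasible sets. The Main Theorem concerns all the slices $S(a)$ of a cone, and we do not claim that it contains them. Its slices may have arbitrarily many curved pieces and need not be sums of a compact set and a cone.

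Two geometric ideas used here have earlier sources. The sixth-order contact in Lemma 2.2 is that of a circumscribed osculating conic at a sextactic point, studied by Mukhopadhyaya and by Thorbergsson and Umehara; see [17]. Inequality (5) below is a form of the tangential exposure of Roshchina and Tunçel [16], applied to $K^*$. For convex sets that coincide locally with a tangent cone, the situation described by (C), see also [12].

### 4.2 Necessity of (Q) and (C)

Throughout this subsection, $K$ is proper, semialgebraic and attaining, and $n\ge4$.

**Lemma 4.1.** *Let $u$ be a corner, and let $b\ne0$ lie in the relative boundary of $N(u)$. Then*
$$v^\top d\ge0\quad\text{for all }v\in T^*(b)\cap u^\perp\text{ and }d\in T(u)\cap b^\perp.\tag{5}$$

*Proof.* Take $a\in\operatorname{ri}N(u)$. There is $x_0\in K\cap b^\perp$ with $a^\top x_0>0$. Otherwise Lemma 2.1, applied to $bb^\top$, would give $b-\sqrt\varepsilon\,a\in N(u)$, and hence $b\in\operatorname{ri}N(u)$.

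Suppose that $v^\top d<0$. Choose $t>0$ so small that $z=v+ta$ satisfies $z^\top d<0$. Since $v$ is nonnegative on $K\cap b^\perp$, we have $z^\top x_0>0$, and every zero of $bb^\top+zz^\top$ in $K$ lies in $a^\perp$. By Lemma 2.1, for some $\varepsilon>0$,
$$(b^\top x)^2+(z^\top x)^2\ge\varepsilon(a^\top x)^2\qquad(x\in K).$$
As $a,b,z$ are orthogonal to $u$, this inequality extends to $T(u)$. It fails at $x=(z^\top x_0)d-(z^\top d)x_0\in T(u)$, where $b^\top x=z^\top x=0<a^\top x$. ∎

**Lemma 4.2.** *Only finitely many cones occur as $N(u)$ with $u$ a corner.*

*Proof.* We have $N(u)=K^*\cap\operatorname{span}N(u)$. So if the assertion fails, infinitely many such spans occur in some dimension $m\ge2$. The facts recalled in Section 1.2 then give, on some interval, corners $u(t)$ with pairwise distinct spans $L(t)=\operatorname{span}N(u(t))$. They also give a $C^1$ basis $b_1(t),\dots,b_m(t)$ of $L(t)$ taken from the relative boundary of $N(u(t))$.

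Both vectors $\pm b_j'(t)$ belong to $T^*(b_j(t))$. They are orthogonal to $u(t)$, since $s\mapsto u(t)^\top b_j(s)$ is minimal at $s=t$. Also $L(t)^\perp\subseteq T(u(t))\cap b_j(t)^\perp$. By (5), $b_j'(t)\in L(t)$ for all $j$. Hence $L(t)$ is constant, a contradiction. ∎

**Lemma 4.3.** *There is a finite union $Z$ of Lorentz quadrics such that $K^*$ coincides with a polyhedron near each point of $\partial K^*\setminus Z$. Moreover, (5) holds for every corner $u$ and every nonzero $b\in N(u)$.*

*Proof.* Consider the finitely many analytic patches of constant rank whose union is dense in $\partial K^*$. Their normals lie in $K$.

If such a patch has rank less than $n-2$, the level sets of its unit normal have dimension at least two. The level set with normal $u$ lies in $N(u)$, so $u$ is a corner. By Lemma 4.2, the patch lies in finitely many hyperplanes.

If the rank is $n-2$, the normal map induces an immersion on rays. By invariance of domain, its image is locally a patch of $\partial K$. The normal map of that patch is the inverse map, so its rank is $n-2\ge2$. By Proposition 2.1 and (1), it lies locally in a Lorentz quadric $\{x^\top Gx=0\}$. The original patch therefore lies in the Lorentz quadric $\{y^\top G^{-1}y=0\}$, first locally and then everywhere by analyticity.

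Let $Z$ be the union of these last quadrics. Outside $Z$, the boundary of $K^*$ lies in finitely many hyperplanes. This proves the first assertion.

For the second, only $b\in\operatorname{ri}N(u)$ remains to be treated. Lorentz quadrics contain no planes, so there is $b_0\in\operatorname{ri}N(u)\setminus Z$. The cone
$$K^*+\mathbb Rb=K^*+\operatorname{span}N(u)=K^*+\mathbb Rb_0$$
is then polyhedral, hence closed. It follows that $T^*(b)\cap u^\perp=\operatorname{span}N(u)$. Since $T(u)\cap b^\perp=N(u)^\perp$, we obtain (5). ∎

**Proposition 4.1.** *$K$ satisfies (Q).*

*Proof.* It suffices to show that every analytic patch of constant rank has an open part contained in a quadric. Rank zero gives a hyperplane, and rank at least two is covered by Proposition 2.1.

In rank one, take a normal curve $\gamma$. Each of its points spans a cone $N(x)$, which is an extreme ray of $K^*$. These rays are not isolated among the extreme rays, so $K^*$ is not locally polyhedral at any point of $\gamma$. By Lemma 4.3 and analyticity, $\gamma$ lies in one Lorentz quadric. By Proposition 2.2, its span $E$ has dimension at most three. The quadric contains no plane, so $\dim E=3$ and $\gamma$ lies on a nondegenerate conic in $E$.

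A point $x$ of the corresponding part of the patch is orthogonal to $\gamma(\theta(x))$ and $\gamma'(\theta(x))$. Its orthogonal projection onto $E$ therefore satisfies the equation of the dual conic. This is a nontrivial quadratic equation for $x$. ∎

We may now use the notation of Section 3.1.

**Proposition 4.2.** *If $g_i$ is quadratic and $u\in\overline{M_i}$ is a corner, then $G_iu=0$.*

*Proof.* Write $g,G,M$ for $g_i,G_i,M_i$. We first show that $\overline M\setminus M$ lies in finitely many linear hyperplanes. This is clear for $\ker G$ and for the sets $\overline{M_j}$ with $g_j$ linear, and it holds for the corners by Lemma 4.2. By Lemma 3.1(c), the remaining points are noncorners $x\in\overline M\cap\overline{M_j}$, with $j\ne i$, $g_j$ quadratic and $Gx\ne0$. They satisfy $G_jx=\lambda(x)Gx$ for a scalar $\lambda(x)$. Fix $j$ and one such point $x_0$. Symmetry of the matrices gives
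$$(\lambda(x)-\lambda(x_0))\,x_0^\top Gx=0.\tag{6}$$
So these points lie in the union of the proper subspaces $(Gx_0)^\perp$ and $\ker(G_j-\lambda(x_0)G)$.

Suppose now that $b=Gu\ne0$, and add $b^\perp$ to the hyperplanes. By Lemma 3.1(b), there are points $x_k\in M$ converging to $u$ within one open cell $P=\{x:c_l^\top x>0\text{ for all }l\}$ of this arrangement. The set $M\cap P$ is open and closed in $\{g=0\}\cap P$.

After passing to a subsequence and possibly changing the sign of $G$, we have $Gx_k\in K^*$, and so $b\in N(u)$. Fix $w\in\operatorname{int}K$. Rescale the $x_k$, by factors tending to one, so that $w^\top Gx_k=w^\top b$. Put $v_k=G(x_k-u)$. Then $v_k\to0$ and $w^\top v_k=0$. Also $v_k\ne0$, since $u^\top v_k=b^\top x_k\ne0$.

The vector $x_k-u$ lies in the polyhedral cone
$$P_u=\{d:c_l^\top d\ge0\text{ whenever }c_l^\top u=0\}.$$
By Hoffman's bound [7], there is a constant $\kappa$ such that every $v\in GP_u$ has a preimage in $P_u$ of norm at most $\kappa\|v\|$. Choose such a preimage $d_k$ of $v_k$. For large $k$, we have $u+d_k\in\overline P$. Since $u+d_k-x_k\in\ker G$, the half-open segment $[x_k,u+d_k)$ lies in $\{g=0\}\cap P$, and hence in $M$. Therefore
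$$u+d_k\in K,\qquad 0=g(u+d_k)=2b^\top d_k+g(d_k).$$
Along a subsequence, $d_k/\|v_k\|\to d$. Then $d\in T(u)\cap b^\perp$. The unit vector $v=Gd$ is orthogonal to $u$ and $w$. It belongs to $T^*(b)$, because $b+v_k\in K^*$. By Lemma 4.3,
$$g(d)=v^\top d\ge0.$$

On the other hand, $g(x-x_k)=-2x^\top Gx_k\le0$ for all $x\in M$. So $g$ is negative semidefinite on the tangent hyperplane $(Gx_k)^\perp$ and, in the limit, on $b^\perp$. Together with $g(d)\ge0$, this forces $v=Gd\in\mathbb Rb$. But $w^\top v=0<w^\top b$ then gives $v=0$, a contradiction. ∎

**Theorem 4.1.** *A proper semialgebraic attaining cone in $\mathbb R^n$, $n\ge4$, satisfies (Q) and (C).*

*Proof.* Condition (Q) is Proposition 4.1. Let $u$ be a corner, and take an open neighbourhood $U$ of $u$ that meets only those $\overline{M_i}$ which contain $u$. Every normal at a point of $U\cap\bigcup_iM_i$ is orthogonal to $u$. This is immediate for linear $g_i$ and follows from Proposition 4.2 for quadratic $g_i$.

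Every normal at a boundary point is a nonnegative combination of limits of unit normals at nearby noncorner points, and the unit normal is continuous on the set of those points [15, Theorems 25.5 and 25.6]. Since $\bigcup_iM_i$ is dense in $\partial K$, we conclude that $N(x)\subseteq K^*\cap u^\perp=N(u)$ for all $x\in K\cap U$. ∎

Theorems 3.1 and 4.1 together prove the Main Theorem.

### 4.3 Consequences and counterexamples

Parts (a) and (c) below do not assume that the cone is semialgebraic.

**Corollary 4.1.** *Let $n\ge4$.*

*(a) A proper cone whose boundary is $C^\infty$ away from the origin is attaining if and only if it is a second-order cone.*

*(b) A proper spectrahedral cone is attaining if and only if it is polyhedral or a second-order cone.*

*(c) For $1\le p\le\infty$, the cone $\{(t,x)\in\mathbb R\times\mathbb R^{n-1}:\|x\|_p\le t\}$ is attaining if and only if $p\in\{1,2,\infty\}$.*

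*Proof.* Sufficiency follows from Theorem 3.1 in all three cases. Suppose that the cone is attaining.

(a) The set of boundary points of rank $n-2$ is open. It is nonempty, since it contains a point of a compact base that is farthest from a given point of that base. By Proposition 2.1 and (1), a component of this set lies locally in Lorentz quadrics. Two such quadrics sharing an open piece coincide, so the component lies in a single one. By continuity of the second fundamental form, the rank is still $n-2$ at its nonzero limit points. The component is thus all of the connected set $\partial K\setminus\{0\}$.

(b) Write $K=\{x:\mathcal A(x)\succeq0\}$. By [14], all faces of $K$ are exposed, and we may assume $\mathcal A\succ0$ on $\operatorname{int}K$. The polynomial $\det\mathcal A$ vanishes on each $M_j$, so it is divisible by $g_j$. We can therefore choose signs so that every $g_j$ is positive on $\operatorname{int}K$. If all $g_j$ are linear, $K$ is polyhedral. So let $g_1$ be quadratic.

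An extreme ray of a proper face of dimension at least two is exposed in $K$. It is therefore spanned by a corner $u$ and equals $K\cap N(u)^\perp$. By Lemma 4.2 there are finitely many such rays, and hence finitely many such faces. If some $G_j$ were singular, each point of $M_j$ would lie in one of these faces, contrary to Lemma 3.1(b). Thus every $G_j$ is nonsingular. By (1), the projective quadric $\Sigma=\{g_1=0\}$ is a sphere of dimension $n-2\ge2$.

By Proposition 4.2, $\overline{M_1}$ contains no corner. A nonzero point of $\overline{M_1}\setminus M_1$ therefore satisfies $\nabla g_j(x)=\lambda\nabla g_1(x)$ for some $j\ne1$ and $\lambda>0$. For linear $g_j$, this gives at most one point of $\Sigma$.

For quadratic $g_j$, equation (6) shows that $\lambda$ depends only on $j$, because nonparallel zeros of a Lorentz form are not orthogonal with respect to it. The points in question thus lie in $\ker(G_j-\lambda G_1)$. This kernel is not a hyperplane. Otherwise $g_j-\lambda g_1$ would be plus or minus the square of a linear form. As it is nonnegative on $M_1$ and nonpositive on $M_j$, one of these two sets would lie in a hyperplane.

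Hence the frontier of $M_1$ in $\Sigma$ lies in finitely many points and subspheres of codimension at least two. These do not disconnect $\Sigma$, so $M_1$ is dense in $\Sigma$. The projectivized boundary of $K$ is a sphere of the same dimension containing $\Sigma$, so it equals $\Sigma$.

(c) For $1<p<\infty$, the boundary has rank $n-2$ wherever all coordinates are positive. As in (a), this part lies in one Lorentz quadric. By continuity, the arc $x_1^p+x_2^p=1$, $x_1,x_2\ge0$, lies on a nondegenerate conic. Near $(0,1)$ we have $1-x_2\sim x_1^p/p$, which forces $p=2$. ∎

Neither condition can be omitted from Theorem 3.1.

**Example 1.** The cone in Corollary 4.1(c) with $p=4$ has no corners, so it satisfies (C), but it is not attaining. The cone $\{x\in\mathbb R^3_+:x_1x_2\ge x_3^2\}$ satisfies (Q), but $x_1^2$ has the unattained infimum zero on its slice $x_3=1$. This homogenizes [3, Example 0], and here $a=(0,0,1)^\top\in K^*$.

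The bound $n\ge4$ in Theorem 4.1 is sharp.

**Example 2.** The power cone $K=\{x\in\mathbb R^3:x_1,x_3\ge0,\ x_1^2x_3\ge|x_2|^3\}$ is semialgebraic and violates (Q). We show that it is attaining. It has no corners, and its boundary rays are spanned by $(0,0,1)^\top$ and the points $z(t)=(1,t,|t|^3)^\top$.

Suppose that it is not attaining. Step 1 of the proof of Theorem 3.1 gives a copositive form $q$, a nonzero $a\in K^*$ and parameters $t_k$ of one sign with
$$0<\frac{q(z(t_k))}{(a^\top z(t_k))^2}\to0.\tag{7}$$
Moreover, $a$ is normal to the limit of the rays through $z(t_k)$. On the half-line containing the $t_k$, the function $q(z(t))$ is a nonzero, nonnegative linear combination of $1,t,t^2,t^3,t^4,t^6$, where "nonnegative" refers to its values. There are three cases.

- If $|t_k|\to\infty$, then $a^\top z(t)$ is a positive constant, and $q(z(t_k))$ does not tend to zero.
- If $t_k\to0$, then $(a^\top z(t))^2$ is a multiple of $t^6$, and $q(z(t))$ vanishes to order at most six.
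- If $t_k\to t_0\ne0$, then $(a^\top z(t))^2=O((t-t_0)^4)$. The order of $q(z(t))$ at $t_0$ is even. It is less than six, because $(t-t_0)^6$ contains the monomial $t^5$.

Each case contradicts (7).

## 5 Appendix: recognizing quadrics from the cubic form

The following lemma is a version of the classical theorem of Maschke, Pick and Berwald; see Nomizu and Pinkall [13] for degenerate Hessians. We include a proof of the form needed in Proposition 2.1.

**Lemma 5.1.** *Let $\Phi$ be a smooth convex function on an open convex set, with Hessian $h$ of rank at least two everywhere. Suppose that at each point there is a linear form $\omega$ with*
$$D^3\Phi(v,v,v)=3\omega(v)h(v,v)\quad\text{for all }v.\tag{8}$$
*Then the graph of $\Phi$ lies locally in the zero set of a nonzero polynomial of degree two.*

*Proof.* The form $\omega$ is unique and depends smoothly on the point. Put
$$H(v)=h(v,v),\qquad B(v,w)=(\partial_w\omega)(v)-\omega(v)\omega(w).$$
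Differentiating (8) gives
$$H(v)B(v,\cdot)=dR(v),\qquad R(v)=\tfrac1{12}D^4\Phi(v,v,v,v)-\omega(v)^2H(v),$$
where $d$ denotes the differential in $v$. With $\beta(v)=B(v,v)$, Euler's identity gives $4R=H\beta$. Hence
$$4H\,B(v,\cdot)=H\,d\beta+\beta\,dH.$$
The form $H$ is semidefinite of rank at least two, so it is irreducible over $\mathbb R$. It must therefore divide $\beta$. Thus $\beta=\mu H$ and $B=\mu h$ for a smooth function $\mu$.

Symmetry of the second derivatives of $\omega$ now yields
$$(\partial_z\mu-\mu\omega(z))\,h(v,w)=(\partial_w\mu-\mu\omega(w))\,h(v,z).$$
Since $h$ has rank at least two, we obtain
$$D\omega=\omega\otimes\omega+\mu h,\qquad D\mu=\mu\omega.\tag{9}$$
Along each line, (8) and (9) form a closed system of ordinary differential equations for $(\Phi,D\Phi,h,\omega,\mu)$. These data are thus locally determined by their values at one point.

Normalize $\Phi(0)=0$ and $D\Phi(0)=0$, and let $h_0,\omega_0,\mu_0$ be the remaining values at $0$. Let $\Psi$ be the local solution, with $\Psi(0)=0$, of
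$$\Psi=\tfrac12h_0(\xi,\xi)+\omega_0(\xi)\Psi+\tfrac12\mu_0\Psi^2.$$
Put $\Delta=1-\omega_0(\xi)-\mu_0\Psi$. Differentiation shows that $\Psi$ satisfies (8) and (9) with $\omega=(\omega_0+\mu_0D\Psi)/\Delta$ and $\mu=\mu_0/\Delta$. The initial data agree, so $\Phi=\Psi$ near $0$. ∎

## 6 Conclusion and outlook

In the attainability theorem of Bomze and Yıldırım, polyhedrality can be replaced by (Q) and (C). Among proper semialgebraic cones of dimension at least four, no further extension is possible. By Lemma 2.1, this also determines, within that class, the cones for which their irreducibility result holds for all $a\in K^*$.

Two cases remain unclassified. In dimension three, Example 2 shows that additional cones occur. For cones that are not semialgebraic, Proposition 2.1 restricts the smooth parts of the boundary, but we do not have a complete description.
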